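# Sharp residual tolerances for proximal Newton methods with infeasible start

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately the proximal Newton subproblems must be solved when the smooth term is self-concordant and the starting point may lie outside the domain of the nonsmooth term. Steps are required to pass the relative residual test of Li, Andersen, and Vandenberghe, with relative error at most 0.1, and to have a residual of at most $\epsilon$ in the local dual norm. Suppose a minimizer exists and its symmetrized Bregman divergence from the starting point is at most $M$. For $\epsilon<2$, the worst-case number of iterations needed to reach the region of local convergence, with the best nonnegative stepsizes, is of order $M^{\max\{1,\epsilon\}}$, up to a factor $\log M$. For $\epsilon>2$, no choice of nonnegative stepsizes guarantees convergence, so the relative test alone is not sufficient. If the subdifferential is replaced by a maximal monotone operator, convergence can be guaranteed exactly when $\epsilon\le1$. We also give a covariance selection problem on which the standard damped method, with exact steps and an infeasible start, converges to the zero matrix.

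**Keywords** Proximal Newton method, self-concordance, inexact steps, infeasible start, monotone inclusion, covariance selection

## 1 Introduction

Consider the problem

$$\text{minimize}\quad f(x)=g(x)+h(x), \tag{1}$$

where $g$ is self-concordant and $h$ is closed and convex. The proximal Newton method makes updates $x:=x+\alpha v$, where $v$ approximately solves a subproblem in which $g$ is replaced by its quadratic model. The error in $v$ can be measured by a residual

$$r\in\nabla g(x)+\nabla^2g(x)v+\partial h(x+v). \tag{2}$$

Let $\|\cdot\|_x$ be the norm defined by $\nabla^2g(x)$ and $\|\cdot\|_{x*}$ its dual. Li, Andersen, and Vandenberghe [2], extending the analysis of exact steps in [10], accept $v$ when $\|r\|_{x*}\le(1-\theta)\|v\|_x$. They show that the stepsize $\theta/(1+\theta\|v\|_x)$ then decreases $f$ at every point of $\mathbf{dom}\,f$. From a feasible starting point, a fixed relative accuracy is therefore enough.

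Algorithm 3.1 of [2] also allows starting points outside $\mathbf{dom}\,h$, on the grounds that the first iteration restores feasibility. This is true of a unit step but not of a damped step. For example, if $h$ is the indicator of an affine set, the update only multiplies the constraint violation by $1-\alpha$. The objective then stays infinite throughout the damped phase, and the descent argument does not apply. Such starting points are natural when a problem is warm-started after a change in the constraints, or when no feasible point is known.

In this paper we determine the accuracy that the steps need in this situation. We add an absolute tolerance $\epsilon\ge0$ to the test of [2] and call $v$ *admissible* if it has a residual with

$$\|r\|_{x*}\le\min\{(1-\theta)\|v\|_x,\ \epsilon\}. \tag{3}$$

The parameter $\theta\in[0.9,1)$ is fixed throughout. We assume that a solution $x^\star$ exists, and measure the starting point $x_0$ by the symmetrized Bregman divergence

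$$J(x)=(\nabla g(x)-\nabla g(x^\star))^T(x-x^\star).$$

We count the iterations needed to reach $\|v\|_x\le1/4$, after which unit steps converge. The worst case is taken over all problems, all starting points with $J(x_0)\le M$, and all admissible steps. Constants may depend on $\epsilon$ and $\theta$.

- If $\epsilon<1$, then $O(M)$ iterations suffice. If $1\le\epsilon<2$, then $O(M^\epsilon\log M)$ iterations suffice, with a stepsize parameter chosen from $M$ (theorems 3 and 4).
- If $\epsilon\le2$, every rule for choosing nonnegative stepsizes needs $\Omega(M^{\max\{1,\epsilon\}})$ iterations (theorem 5). Between one and two, the tolerance is thus the exponent of the complexity.
- If $\epsilon>2$, no such rule guarantees convergence (theorem 7). This includes the test of [2], which is the case $\epsilon=\infty$.
- If $\partial h$ is replaced by a general maximal monotone operator, convergence can be guaranteed if and only if $\epsilon\le1$ (section 3.2 and theorem 6).

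Whether convergence can be guaranteed for (1) at the single value $\epsilon=2$ is left open.

The closest earlier work is by Permenter [8, 9]. For exact Newton directions and geodesic updates on symmetric cones, he proves global convergence by using the symmetrized Kullback–Leibler divergence as a Lyapunov function, with stepsizes inversely proportional to a squared norm of the direction. Theorem 3 uses the same two ideas for straight-line updates, general self-concordant functions, and inexact steps. Tran-Dinh, Sun, and Lu [11] study Newton steps for monotone inclusions with residuals in the norm $\|\cdot\|_{x*}$. Their results on damped steps are local, and their global results are for path-following with a barrier. For affine constraints, the exact step is the primal step of the infeasible start Newton method, which is analyzed in [1, section 10.3] under Lipschitz and bounded-inverse assumptions. Our examples exploit curvature of the boundary, as do the counterexamples for affine scaling in [3, 12]. We are not aware of earlier results on the thresholds for $\epsilon$ or on the exponent. The lower bounds concern updates along proximal Newton steps for (1), and do not apply to methods that reformulate the problem, such as [6].

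Section 2 collects the inequalities we need. Section 3 contains the algorithm and the upper bounds, and section 4 gives lower bounds for arbitrary line searches. Section 5 presents two examples from covariance selection.

## 2 Proximal Newton step and symmetrized divergence

### 2.1 Self-concordance

As in [2], $g$ is a closed, standard self-concordant function with open domain and positive definite Hessian. Write $\omega(t)=t-\log(1+t)$ and $\omega^*(t)=-t-\log(1-t)$. The following facts hold for $x,y\in\mathbf{dom}\,g$, with $t=\|y-x\|_x$.

- *Dikin ellipsoid and change of norm* [7, theorem 2.1.1]. Every point at distance less than one from $x$ in the norm $\|\cdot\|_x$ belongs to $\mathbf{dom}\,g$. If $t<1$, then $\|z\|_{y*}\le\|z\|_{x*}/(1-t)$ for all $z$.
- *Gradient* [5, lemma 1]. If $t<1$, then
$$\|\nabla g(y)-\nabla g(x)-\nabla^2g(x)(y-x)\|_{x*}\le t^2/(1-t). \tag{4}$$
- *Function value and monotonicity* [4, theorems 4.1.7 and 4.1.8]. We have
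$$\omega(t)\le g(y)-g(x)-\nabla g(x)^T(y-x)\le\omega^*(t), \tag{5}$$
$$(\nabla g(y)-\nabla g(x))^T(y-x)\ge t^2/(1+t). \tag{6}$$
The upper bound in (5) requires $t<1$.

We also use the elementary inequalities $\omega(t)\ge t/2-1/4$ and $\omega^*(t)\le t^2/(2(1-t))$.

### 2.2 Monotone inclusions

It is convenient to treat (1) as a special case of

$$0\in\nabla g(x)+A(x), \tag{7}$$

with $A$ maximal monotone. Residuals are defined by (2) with $A$ in place of $\partial h$. Equivalently,

$$w=r-\nabla g(x)-\nabla^2g(x)v\in A(x+v). \tag{8}$$

The exact step ($r=0$) exists at every $x\in\mathbf{dom}\,g$ and is admissible.

Moving a linear term from $g$ to $h$, or a constant vector from $\nabla g$ to $A$, changes neither the steps, nor the residuals, nor $J$. In sections 2 and 3 we therefore assume that

$$g(x^\star)=0,\qquad\nabla g(x^\star)=0,\qquad0\in A(x^\star).$$

When $A=\partial h$ we also take $h(x^\star)=0$. Then $g$ and $h$ are nonnegative.

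### 2.3 Bounds in terms of the divergence

The first theorem shows that $J$ controls the distance to the solution and the size of the first two derivatives of $g$.

**Theorem 1** *Let $x\in\mathbf{dom}\,g$ and $J=J(x)$. Then $g(x)\le J$, and the following bounds hold.*

- *If $R$ is $\|x-x^\star\|_x$ or $\|x-x^\star\|_{x^\star}$, then*
$$tR\le J+t^2\quad\text{for }t\in[0,1]. \tag{9}$$
- *For every vector $d$,*
$$|\nabla g(x)^Td|\le(2J+1)\|d\|_{x^\star},\qquad\|d\|_x\le2(2J+1)\|d\|_{x^\star}. \tag{10}$$

*Proof* Convexity gives $g(x)\le J$. By (6), $J\ge R^2/(1+R)$, so (9) follows from

$$R^2-(1+R)(tR-t^2)=(1-t)(R-t/2)^2+t^2(3+t)/4\ge0.$$

For (10), we may assume that $\|d\|_{x^\star}=1/2$. Then $g(x^\star\pm d)\le\omega^*(1/2)\le1/4$. The lower bound in (5), together with $g(x)\ge0$, gives

$$\omega(\|x^\star\pm d-x\|_x)\le\tfrac14+J\mp\nabla g(x)^Td.$$

The left-hand side is nonnegative, which proves the first inequality. Now add the inequalities for the two signs, and use $\omega(t)\ge t/2-1/4$ and the triangle inequality. The result is $\|d\|_x-1/2\le1/2+2J$, which is the second inequality. □

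## 3 Damped proximal Newton method

The method we analyze has a quadratic term in the denominator of the stepsize. Section 5.2 shows that the usual stepsize can fail.

**Algorithm 1.** *Proximal Newton algorithm with infeasible start.*

Input: A point $x\in\mathbf{dom}\,g$ and a parameter $c\in(0,1/2]$.

Repeat:

1. Compute an admissible step $v$ and let $\lambda=\|v\|_x$.
2. If $\lambda\le1/4$, set $x:=x+v$. Otherwise set $x:=x+\alpha v$ with
$$\alpha=\frac{c}{1+c\lambda+\lambda^2}. \tag{11}$$

We call an iteration with $\lambda>1/4$ *damped*. In a damped iteration,

$$\alpha\le1/2,\qquad\alpha\lambda<1,\qquad\alpha\lambda^2\ge c/19. \tag{12}$$

### 3.1 Local convergence

The local analysis is essentially that of [2, theorem 2]. We repeat it to cover the inclusion (7).

**Theorem 2 (Unit steps)** *Suppose $v$ is admissible at $x$, with $\lambda=\|v\|_x\le1/4$, and $v^+$ is admissible at $x^+=x+v$. Then*

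$$\|v^+\|_{x^+}\le2\lambda/3,\qquad J(x^+)\le\lambda^2/2.$$

*If $A=\partial h$, then also $f(x^+)-f(x^\star)\le\lambda^2/2$.*

*Proof* Define $w$ and $w^+$ by (8), and let $\eta=\|\nabla g(x^+)+w\|_{x^+*}$. From (3), (4), and a change of norm,

$$\eta\le\frac1{1-\lambda}\left(\frac\lambda{10}+\frac{\lambda^2}{1-\lambda}\right)\le0.6\lambda.$$

Substituting the definition of $w^+$ in $(w^+-w)^Tv^+\ge0$ gives $0.9\|v^+\|_{x^+}\le\eta$. This is the first bound.

Let $R=\|x^+-x^\star\|_{x^+}$. By (6) and monotonicity of $A$,

$$R^2/(1+R)\le J(x^+)\le(\nabla g(x^+)+w)^T(x^+-x^\star)\le\eta R.$$

Hence $\eta R\le\eta^2/(1-\eta)\le\lambda^2/2$. If $A=\partial h$, the third expression is also an upper bound on $f(x^+)-f(x^\star)$. □

After the first unit step all steps are therefore unit steps, and the iterates converge to $x^\star$ by (6). It remains to count the damped iterations.

### 3.2 Global convergence for tolerances up to one

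Define

$$\gamma=\max\{1,\ c+\epsilon\}.$$

**Theorem 3 (Damped steps)** *Suppose $v$ is admissible at $x\in\mathbf{dom}\,g$, with $\lambda=\|v\|_x$, and $\alpha$ is given by (11). Let $\mu=w^T(x+v-x^\star)$. Then $\mu\ge0$ and*

$$J(x+\alpha v)\le\big(1+(\gamma-1)\alpha\big)J(x)-\alpha\lambda^2/4-\alpha\mu. \tag{13}$$

*Proof* Monotonicity of $A$ gives $\mu\ge0$, and $x+\alpha v\in\mathbf{dom}\,g$ because $\alpha\lambda<1$. Write $H=\nabla^2g(x)$, $z=x-x^\star$, $R=\|z\|_x$, and $J=J(x)$. Define

$$e=\nabla g(x+\alpha v)-\nabla g(x)-\alpha Hv,\qquad\sigma=\frac{\alpha\lambda^2}{1-\alpha\lambda}=\frac{c\lambda^2}{1+\lambda^2}.$$

By (4), $\|e\|_{x*}\le\alpha\sigma$. Expanding $\mu$ with (8) shows that

$$\nabla g(x)^Tv+z^THv=r^T(z+v)-J-\lambda^2-\mu.$$

With $\tau=\sigma+\|r\|_{x*}$ we obtain

$$\begin{aligned}
J(x+\alpha v)&=J+\alpha(\nabla g(x)^Tv+z^THv)+\alpha^2\lambda^2+e^T(z+\alpha v)\\
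&\le J+\alpha\big(\tau R-J-\lambda^2+\|r\|_{x*}\lambda+\sigma-\mu\big).
\end{aligned}$$

The second line uses the identity $\alpha^2\lambda^2+\alpha^2\sigma\lambda=\alpha\sigma$.

Now $\sigma\le\min\{c,\lambda/4,\lambda^2/2\}$ and $\|r\|_{x*}\le\min\{\epsilon,\lambda/10\}$. Therefore $\tau\le\min\{\gamma,0.35\lambda\}$, and (9) with $t=\tau/\gamma$ gives $\tau R\le\gamma J+0.1225\lambda^2$. The total coefficient of $\alpha\lambda^2$ is at most $0.1225-1+0.1+0.5<-1/4$. □

If $\epsilon<1$, choose $c$ with $c+\epsilon\le1$. By (12) and (13), algorithm 1 makes at most $76J(x_0)/c$ damped iterations, for every maximal monotone $A$.

If $\epsilon=1$, let the parameter in iteration $k$ be $c_k=(2+t_k)^{-2}$, where $t_k=\alpha_0+\cdots+\alpha_{k-1}$. Then $c_k\alpha_k\le(1+t_k)^{-1}-(1+t_{k+1})^{-1}$, so $\sum_kc_k\alpha_k\le1$. Applying (13) with $\gamma=1+c_k$ gives $J(x_k)\le3J(x_0)$ and $\sum_k\alpha_k\lambda_k^2\le16J(x_0)$ over the damped iterations. Since $\lambda_k>1/4$, the numbers $t_k$ are bounded, and $c_k$ is bounded away from zero. By (12) there are finitely many damped iterations.

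### 3.3 Global convergence for tolerances below two

When $\epsilon>1$, the errors can push the iterates toward the boundary of $\mathbf{dom}\,g$, and $J$ can increase. However, (13) limits its relative growth to $(\gamma-1)\alpha$ per iteration, while the infeasibility shrinks by the fraction $\alpha$. For $\gamma<2$ the second effect is the stronger one, and function values eventually become useful again. To make this precise we compare the iterates with an auxiliary sequence in $\mathbf{dom}\,h$, a device familiar from infeasible interior-point methods [13, chapter 6].

**Theorem 4** *Suppose $A=\partial h$ and $\gamma<2$. From every $x_0\in\mathbf{dom}\,g$, the number of damped iterations of algorithm 1 is at most*

$$\frac{750}{c(2-\gamma)}\,(1+J(x_0))^\gamma.$$

*Proof* Suppose the first $N$ iterations are damped. Write $J_k=J(x_k)$, $y_k=x_k+v_k$, $d=x_0-x^\star$, and $D=1+J_0$. By (9), $\|d\|_{x^\star}\le D$. Starting at $\rho_0=1$, $\hat x_0=x^\star$, $\hat h_0=0$, define

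$$\rho_{k+1}=(1-\alpha_k)\rho_k,\qquad\hat x_{k+1}=(1-\alpha_k)\hat x_k+\alpha_ky_k,\qquad\hat h_{k+1}=(1-\alpha_k)\hat h_k+\alpha_kh(y_k).$$

By induction, $x_k=\hat x_k+\rho_kd$ and $0\le h(\hat x_k)\le\hat h_k$.

We first bound the early iterations. The subgradient inequality gives $\mu_k\ge h(y_k)$, so (13) implies

$$J_{k+1}+\hat h_{k+1}\le\big(1+(\gamma-1)\alpha_k\big)(J_k+\hat h_k)-\alpha_k\lambda_k^2/4.$$

Multiply by $\rho_{k+1}^{\gamma-1}$, use $(1-\alpha)^{\gamma-1}(1+(\gamma-1)\alpha)\le1$, and sum. Since $\rho_k$ is decreasing, this gives

$$J_k+\hat h_k+\frac14\sum_{i<k}\alpha_i\lambda_i^2\le J_0\,\rho_k^{1-\gamma},\qquad k\le N. \tag{14}$$

Let $K$ be the first index in $\{0,\ldots,N\}$ with $\rho_K\le1/D$, and $K=N$ if there is none. In both cases $\rho_K\ge1/(2D)$. Therefore

$$J_K+\hat h_K\le2D^\gamma,\qquad\sum_{k<K}\alpha_k\lambda_k^2\le8D^\gamma. \tag{15}$$

Next we assume $K<N$ and bound the remaining iterations with the potential

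$$\Psi_k=g(x_k)+\hat h_k+\rho_k\pi_k,\qquad\pi_k=\nabla g(x_k)^Td.$$

We omit the subscript $k$ on $\alpha,\lambda,\rho,v,w,r$, and on the quantities $e,\sigma$ from the proof of theorem 3. We have

$$\begin{aligned}
g(x_{k+1})+\hat h_{k+1}-g(x_k)-\hat h_k
&\le\alpha\nabla g(x_k)^Tv+\omega^*(\alpha\lambda)+\alpha\big(h(y_k)-h(\hat x_k)\big)\\
&\le\alpha(\nabla g(x_k)+w)^Tv+\alpha\lambda^2/4+\alpha\rho\,w^Td\\
&\le-0.65\,\alpha\lambda^2+\alpha\rho\,w^Td.
\end{aligned}$$

Line 1 follows from (5). Line 2 uses $\omega^*(\alpha\lambda)\le\alpha\sigma/2$ and the subgradient inequality, with $y_k-\hat x_k=v+\rho d$. Line 3 uses $(\nabla g(x_k)+w)^Tv=r^Tv-\lambda^2\le-0.9\lambda^2$.

The definitions of $w$ and $e$ give

$$\alpha w=\alpha r+e-\alpha\nabla g(x_k)-\big(\nabla g(x_{k+1})-\nabla g(x_k)\big),$$

and hence

$$\alpha\rho\,w^Td+\rho_{k+1}\pi_{k+1}-\rho\pi_k=\rho(\alpha r+e)^Td-\alpha\rho(\pi_k+\pi_{k+1}).$$

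Here $\|\alpha r+e\|_{x_k*}\le2\alpha$. From (10), (14), and $\rho_{k+1}\ge\rho_k/2$,

$$|\pi_k|\le2D^2\rho_k^{1-\gamma},\qquad|\pi_{k+1}|\le4D^2\rho_k^{1-\gamma},\qquad\|d\|_{x_k}\le4D^2\rho_k^{1-\gamma}.$$

With $\delta=2-\gamma\in(0,1]$, we conclude that

$$\Psi_{k+1}\le\Psi_k-0.65\,\alpha_k\lambda_k^2+14D^2\alpha_k\rho_k^\delta. \tag{16}$$

Since $\rho_{k+1}^\delta\le(1-\delta\alpha_k)\rho_k^\delta$, the last terms of (16), summed over $K\le k<N$, total at most $14D^2\rho_K^\delta/\delta\le14D^\gamma/\delta$. Moreover $|\rho_k\pi_k|\le2D^\gamma$ for $K\le k\le N$. Thus $\Psi_N\ge-2D^\gamma$, and $\Psi_K\le4D^\gamma$ by (15) and theorem 1. Summing (16) gives

$$\sum_{K\le k<N}\alpha_k\lambda_k^2\le31D^\gamma/\delta.$$

Together with (12) and (15), this shows that $cN/19\le39D^\gamma/\delta$. □

For every $\epsilon<2$, any fixed $c\le1/2$ with $c<2-\epsilon$ therefore gives global convergence. If $1\le\epsilon<2$ and a bound $J(x_0)\le M$ is known, the choice $c=\min\{1-\epsilon/2,\ 1/\log(1+M)\}$ gives $O(M^\epsilon\log M)$ damped iterations.

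## 4 Lower bounds for arbitrary line searches

In this section and in section 5.1 we specify one admissible step at each iterate. The stepsizes may be chosen in any way, even with knowledge of $x^\star$, provided they are nonnegative and keep the iterates in $\mathbf{dom}\,g$.

### 4.1 Minimization

We use the problem

$$\text{minimize}\quad g(a,b)=b-\log\det\begin{bmatrix}a&1\\1&b\end{bmatrix}\qquad\text{subject to}\quad a=1, \tag{17}$$

with $h$ the indicator of the constraint. The domain of $g$ is given by $a>0$, $ab>1$, and the solution is $(1,2)$.

**Theorem 5** *Let $0\le\epsilon\le2$, $M_0=256/(1-\theta)^2$, and $M\ge M_0$. For problem (17) there are a starting point with $J(x_0)\le M$ and a choice of admissible steps such that, for all nonnegative stepsizes, the iterates satisfy $a\ge2$ and $\|v\|_x\ge20$ for at least*

$$\frac M{800}\left(\frac M{M_0}\right)^{\max\{0,\epsilon-1\}}$$

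*iterations. If $\epsilon\le1$, the steps are exact.*

*Proof* Let $s=b-1/a$ and $d=a-1$. Then $\nabla g=(-1/a-1/(a^2s),\ 1-1/s)$. For $a\ge1$ and $s\le1$,

$$J=\Big(2-\frac1a-\frac1{a^2s}\Big)(a-1)+\Big(\frac1s-1\Big)(2-b)\le2a+\frac2s.$$

Every step has the form $v=(-d,\ \zeta s+d/a^2)$ for some scalar $\zeta$. At $x+\alpha v$,

$$d^+=(1-\alpha)d,\qquad s^+=s(1+\alpha\zeta)-\frac{\alpha^2d^2}{a^2(a-\alpha d)}. \tag{18}$$

Differentiating $-\log a-\log s$ twice along this line gives

$$\lambda^2=d^2/a^2+\zeta^2+2\kappa,\qquad\kappa=d^2/(a^3s).$$

The first component of the residual is free, and the second is $(s-1+\zeta)/s$. Since $\|(0,1)\|_x=1/s$, the smallest residual has norm $|s-1+\zeta|$.

We start at $s_0=4/M$. If $\epsilon\le1$, we take $d_0=4$ and the exact steps $\zeta=1-s$. If $\epsilon>1$, we take $d_0=4M/M_0$ and $\zeta=1-\epsilon$. In both cases $J(x_0)\le M$ and $d_0s_0\le16/M_0$.

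Consider an iterate with $d\ge1$ and $ds\le16/M_0$. Then

$$\kappa\ge\frac1{8ds}\ge\frac2{(1-\theta)^2}\ge200,$$

so $\lambda\ge20$ and $(1-\theta)\lambda\ge2$. The residual norm is $0$ or $\epsilon-s$, and the step is admissible. By (18), $0<s^+\le s(1+\alpha-\kappa\alpha^2)$, which forces $\alpha<1/4$. Also by (18),

$$d^+s^+\le ds-d^+(d-d^+)^2/a^3. \tag{19}$$

The bound on $ds$ is therefore preserved, and these conclusions hold as long as $d\ge1$.

If $d$ always exceeds 4, there is nothing more to prove. Otherwise, the first iterate with $d\le4$ has $d\ge3$. Let $\bar s$ be its value of $s$. If $\epsilon\le1$, then $\bar s=4/M$. If $\beta=\epsilon-1>0$, then

$$s^+/s\le1-\beta\alpha-\alpha^2\le(1-\alpha)\big(1+(1-\beta)\alpha\big)\le(1-\alpha)^\beta.$$

The last step is Bernoulli's inequality. Thus $s/d^\beta$ is nonincreasing, and $\bar s\le(4/M)(M_0/M)^\beta$.

Suppose $n$ further iterations reach $d<1$ for the first time. In these iterations $a\le5$ and $d^+\ge3/4$, so (19) gives $\sum(d-d^+)^2\le(2000/3)\bar s$. On the other hand, $\sum(d-d^+)\ge2$. By the Cauchy–Schwarz inequality, $n\ge1/(200\bar s)$. □

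Theorems 4 and 5 identify the optimal exponent as $\max\{1,\epsilon\}$ for all $\epsilon<2$. The case of exact steps also applies to the infeasible start Newton method of [1], with any line search. The starting point there is $(5,\ 1/5+4/M)$, so the number of iterations is exponential in its number of digits.

### 4.2 Monotone inclusions

The proof of theorem 4 relies on the function values of $h$. The next theorem shows that its conclusion fails for general monotone operators.

**Theorem 6** *Let $\epsilon>1$, and on $\mathbf R^2$ take*

$$g(x)=-\log(1-\|x\|^2),\qquad A(x)=L(-x_2,x_1).$$

*The solution of (7) is $x^\star=0$. If $L$ is sufficiently large, there is a choice of admissible steps for which the set $\{x\mid0<1-\|x\|^2\le L^{-3/2}\}$ is invariant, whatever the stepsizes.*

*Proof* Let $s=1-\|x\|^2\le L^{-3/2}$. By rotational symmetry we may take $x=(\xi,0)$ with $\xi>0$. The Hessian is $\mathbf{diag}(H_1,2/s)$, with $H_1\ge4\xi^2/s^2$. We choose $v_2=-Ls(\xi+v_1)/2$, which makes $r_2=0$ and

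$$r_1=2\xi/s+H_1v_1+L^2s(\xi+v_1)/2.$$

If $s\ge L^{-3/2}/2$, take $v_1=0$. Then

$$\|r\|_{x*}\le1+L^2s^2/4\le1+1/(4L),\qquad\|v\|_x^2=L^2s\xi^2/2\ge\xi^2\sqrt L/4.$$

The step is admissible for large $L$. It is orthogonal to $x$, so $s$ cannot increase.

If $s<L^{-3/2}/2$, take the exact step. Solving $r_1=0$ gives $|v_1|\le(s/(2\xi))(1+L^2s^2/4)$. As $L\to\infty$ we have $\xi\to1$, $Ls\to0$, and $v_1\to0$, uniformly in $s$. Hence $|v_1|\le2|v_2|/L$ for large $L$. The line through $x$ with direction $v$ has squared distance $\xi^2v_2^2/\|v\|^2$ from the origin. The new value of $s$ is therefore at most

$$s+\xi^2v_1^2/\|v\|^2\le s+4/L^2\le L^{-3/2}$$

when $L$ is large. □

## 5 Covariance selection

The remaining examples are instances of the application in [2, section 5]. We take the identity as sample covariance and require the inverse covariance matrix to be diagonal:

$$\text{minimize}\quad\mathbf{tr}\,X-\log\det X\qquad\text{subject to}\quad X_{ij}=0,\ \ i\ne j. \tag{20}$$

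The variable is a symmetric matrix of order $p$, the function $h$ is the indicator of the constraints, and the solution is $X=I$. The Hessian of $g$ maps $V$ to $X^{-1}VX^{-1}$.

### 5.1 Inexact steps

**Theorem 7** *Let $\epsilon>2$. For sufficiently large $p$ there is a nondiagonal $X_0\succ0$ such that $V=-X$ is admissible for (20) at every $X=\rho X_0$ with $0<\rho\le1$. With these steps, no choice of nonnegative stepsizes gives convergence to the solution.*

*Proof* We may assume that $\epsilon$ is finite. Choose $p$ with $(1-\theta)\sqrt p\ge\epsilon$, and then $t>1$ with $2(t+p-1)/t\le\epsilon$. Define

$$X_0^{-1}=I+(t-1)\mathbf1\mathbf1^T/p.$$

This matrix has eigenvalues $t,1,\ldots,1$. For $X=\rho X_0$ and $V=-X$ we have $\|V\|_X=\sqrt p$. A matrix $R$ is a residual if and only if $R-(I-2X^{-1})$ has zero diagonal. Since $X^{-1}$ and $X^{-2}$ have constant diagonals, we can take

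$$R=\frac{p-2\,\mathbf{tr}\,X^{-1}}{\mathbf{tr}\,X^{-2}}\,X^{-2}.$$

Using $\mathbf{tr}\,X^{-1}\ge p$, we find

$$\|R\|_{X*}=\frac{2\,\mathbf{tr}\,X^{-1}-p}{\|X^{-1}\|_F}\le\frac{2(t+p-1)}t\le\epsilon\le(1-\theta)\|V\|_X.$$

The step is therefore admissible. All iterates remain on the segment between $X_0$ and $0$, which does not contain $I$. □

### 5.2 Exact steps with the standard stepsize

The last theorem shows that the stepsize $1/(1+\lambda)$ can fail from an infeasible start even when the subproblems are solved exactly. This is [2, algorithm 3.1] with $\theta=1$. The theorems of [2] that assume $x\in\mathbf{dom}\,f$ are not affected.

We take $p=100$ and $m=99$, and consider the matrices

$$X=\begin{bmatrix}aI_m&u\mathbf1/\sqrt m\\u\mathbf1^T/\sqrt m&b\end{bmatrix}. \tag{21}$$

**Theorem 8** *Start at the matrix (21) with $a=u=0.1$ and $b=0.101$. The proximal Newton method for (20), with exact steps and stepsize $1/(1+\|V\|_X)$, converges to the zero matrix, and $\|V\|_X\ge9$ at every iteration.*

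*Proof* Define $q=u^2/a$, $s=b-q$, and $\kappa=q/s$. On the matrices (21),

$$g=ma+b-m\log a-\log s.$$

The exact step is unique, so it is invariant under permutations of the first $m$ indices. Since $X+V$ is diagonal, the step changes $(a,u,b)$ by $\big((y-1)a,\ -u,\ \zeta s-q(1+y)\big)$ for some scalars $y$ and $\zeta$. With $\ell=1-\alpha+\alpha y$, the matrix $X+\alpha V$ has the form (21), with

$$a^+=\ell a,\qquad u^+=(1-\alpha)u,\qquad s^+=s\big(1+\alpha\zeta-\alpha^2\kappa y^2/\ell\big).$$

The first and second derivatives of $g$ along this line are

$$m(a-1)(y-1)+(s-1)\zeta-q(1+y),\qquad\lambda^2=m(y-1)^2+\zeta^2+2\kappa y^2.$$

Minimizing the quadratic model gives

$$\zeta=1-s,\qquad y=\frac\beta{1+2k},\qquad\text{where }\ \beta=2-a+q/m,\quad k=\kappa/m.$$

We show that the conditions

$$0<u\le a\le1/10,\qquad\kappa\ge m \tag{22}$$

are preserved. They hold at the starting point, where $\kappa=100$. Under (22) we have $s\le q\le a$, $1.9\le\beta\le2$, and $0<y\le2/3$. Therefore

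$$\lambda^2=m\big(1-(2-\beta)y\big)+(1-s)^2\in[92,100],$$

and $1/11\le\alpha\le1/10$. It follows that $1-\alpha\le\ell\le32/33$, so the first condition in (22) is preserved. For the second, we have

$$\kappa^+=\frac{(1-\alpha)^2\kappa}{\ell(1+\alpha\zeta)-\alpha^2\kappa y^2}.$$

The denominator is positive because $X+\alpha V\succ0$. If $k\ge3/2$, then $\kappa^+\ge0.81\kappa/1.1\ge m$. If $1\le k\le3/2$, then

$$\alpha\kappa y^2\ge9\,(1.9)^2\,\frac k{(1+2k)^2}\ge3.$$

In this case the denominator is at most $1-2\alpha\le(1-\alpha)^2$, and $\kappa^+\ge\kappa$.

Thus (22) holds at every iteration, and $a^+\le(32/33)a$. Since $u\le a$ and $b=q+s\le2a$, the iterates converge to zero. □

## 6 Conclusion

From a feasible starting point, the damped proximal Newton method for self-concordant functions needs only a relative bound on the residual. From an infeasible one it also needs an absolute bound, and the size of that bound determines the worst-case complexity. A tolerance below one costs only a constant factor compared with exact steps. A tolerance between one and two becomes the exponent of the iteration count, up to a logarithmic factor. Above two, no line search guarantees convergence. For general monotone inclusions the guarantee is already lost above one.

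Two questions remain open: whether convergence can be guaranteed for minimization at $\epsilon=2$, and whether the factor $\log M$ is necessary for $1\le\epsilon<2$.
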